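# Is Inverse Entailment Easier than Entailment?

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare two problems: deciding whether a hypothesis is correct, and deciding whether inverse entailment derives it. Our main setting is *flat programs*, definite programs with unary predicates whose rules build or take apart one function symbol at a time. For these, known results decide in exponential time both saturant generalization and the correctness of definite hypotheses with shallow heads. We prove that derivability by inverse entailment, which lies between the two, is undecidable, even for a fixed program, a fixed unit hypothesis and ground atomic examples. It is EXPTIME-complete if the rules only build terms, and EXPSPACE-complete if they only take terms apart, without side conditions. We also give a definite program under which the correctness of every clause of its language for every ground example is decidable, while derivability is not. Finally we determine the quantifier prefixes of Skolemized function-free theories for which derivability is decidable.

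## 1. Introduction

Inverse entailment [Muggleton, 1995] derives a hypothesis $H$ from an example $E$ under a background theory $B$. Yamamoto [1997] proved that, if $B\not\models E$, it derives exactly the clauses which subsume $E$ relative to $B$ in the sense of [Plotkin, 1971]. He also proved that saturant generalization [Rouveirol, 1992] corresponds to the generalized subsumption of [Buntine, 1988]. For definite clauses this gives a chain

$$\text{generalized subsumption}\ \Longrightarrow\ \text{relative subsumption}\ \Longrightarrow\ B\wedge H\models E .$$

Later work sought to close the second gap by strengthening the rule, for instance [Muggleton, 1998; Inoue, 2004].

We ask what is gained by leaving the gap open. The usual reason for preferring subsumption to implication is that the former is decidable and the latter is not [Cropper and Dumančić, 2022]. Under an arbitrary background theory all three relations are undecidable, because deduction from $B$ is. They are all decidable without function symbols. One might therefore expect inverse entailment to be decidable wherever deduction is well behaved.

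Our main result is that it is not. We use flat programs, the clausal form of two-way alternating tree automata. For definite examples, and definite hypotheses with shallow heads, the situation is as follows. The middle column is proved here, and its upper bounds hold for all clauses $H$ and $E$ with unary predicates.

| Rules of $B$ | Generalized subsumption | Inverse entailment | Correctness |
|---|---|---|---|
| build terms | in EXPTIME | EXPTIME-complete | in EXPTIME |
| take terms apart | in EXPTIME | EXPSPACE-complete | in EXPTIME |
| take terms apart, with side conditions | in EXPTIME | undecidable | in EXPTIME |
| build terms and take them apart | in EXPTIME | undecidable | in EXPTIME |

The difficulty comes from the restriction identified by Yamamoto: only one instance of $H$ may be used. In our undecidable cases there is always a refutation of constant length which uses two.

The closest earlier result we know is that universality is undecidable for nondeterministic automata running on terms with shared subterms [Anantharaman *et al.*, 2005]. It can be read as an undecidability result for inverse entailment under *non-definite* theories, whose disjunctions guess a run. Definite programs cannot guess, and we use the order in which atoms are derived instead. Bounding the number of instances of a formula is also known to give an undecidable problem in logic with equality [Voda and Komara, 1995]. We do not use equality. Petri nets have been connected with automata on acyclic graphs before [Blum and Drewes, 2019], and our EXPSPACE upper bound adapts the method of [Rackoff, 1978].

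Section 2 fixes the terminology and introduces flat programs. Section 3 proves undecidability, and Section 4 treats the two decidable classes. Section 5 extends the comparison with entailment to unrestricted hypotheses and to prefix classes. Section 6 concludes.

## 2. Preliminaries

### 2.1. Inverse entailment

Languages are finite, contain a constant, and have no equality. $M(P)$ is the least Herbrand model of a definite program $P$. For a clause $E$, let $\sigma_E$ replace its variables with Skolem constants. Let $F_E$ and $G_E$ be the sets of body atoms and head atoms of $E\sigma_E$. The complement $\overline E$ asserts the atoms of $F_E$ and denies those of $G_E$. **We always assume $B\not\models E$.**

**Definition.** A clause $H$ is *correct* for $E$ under $B$ if $B\wedge H$ is consistent and $B\wedge H\models E$. The *bottom set* is
$$\mathrm{Bot}(E,B)=\{L\mid L\text{ is a ground literal and }B\wedge\overline E\models\neg L\}.$$
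$H$ is *derivable* (by inverse entailment) from $E$ under $B$ if all literals of some ground instance $H\theta$ belong to $\mathrm{Bot}(E,B)$.

Adding function symbols to the language does not affect derivability. Indeed, they can be interpreted as constant functions with the value of an old constant $c$, so the subterms which they head in $\theta$ can be replaced with $c$.

**Lemma 1.** *Let $B$ be a definite program. Then $H$ is derivable from $E$ iff there is a ground instance $H\theta$ such that*

1. *every body atom of $H\theta$ belongs to $M(B\wedge F_E)$, and*
2. *for every head atom $A$ of $H\theta$, the model $M(B\wedge F_E\wedge A)$ meets $G_E$.*

*Proof.* Since $B\not\models E$, the model $M(B\wedge F_E)$ avoids $G_E$. It is therefore the least Herbrand model of $B\wedge\overline E$, which gives condition 1. The theory $B\wedge\overline E\wedge A$ is unsatisfiable iff the least model of its definite part meets $G_E$, which gives condition 2. ∎

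In particular, $p(x)\leftarrow$ is derivable from a ground atom $e(s)$ iff $e(s)\in M(B\wedge p(t))$ for some ground term $t$.

### 2.2. Flat programs

Consider the following forms of clauses, where $x_1,\dots,x_n$ are distinct variables:

$$\begin{array}{lll}
\text{(I)} & p(x)\leftarrow q_1(x),\dots,q_k(x) & (k\ge1),\\
\text{(U)} & p(f(x_1,\dots,x_n))\leftarrow q_1(x_{i_1}),\dots,q_k(x_{i_k}) & (n,k\ge0),\\
\text{(D)} & p(x_i)\leftarrow q(f(x_1,\dots,x_n)), & \\
\text{(S)} & p(x_i)\leftarrow q(f(x_1,\dots,x_n)),\ r(x_j) & (i\ne j).
\end{array}$$

Form (U) passes information up a term, (D) passes it down, and (S) passes it down under a side condition.

**Definition.** A *flat program* consists of clauses of these forms and ground facts with unary predicates. It is a *U-program* if it uses only facts, (I) and (U). *D-programs*, *DS-programs* and *UD-programs* are defined in the same way.

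Under a flat program, hypotheses and examples are taken to have unary predicates. An atom is *shallow* if it is $p(x)$, or $p(f(x_1,\dots,x_n))$ with distinct variables.

**Theorem 1 ([Weidenbach, 1999; Nielson *et al.*, 2002; Goubault-Larrecq, 2005]).** *Satisfiability is decidable in exponential time for sets of Horn clauses with unary predicates whose heads are shallow or empty. The bodies are arbitrary.*

**Corollary 1.** *Let $B$ be flat, and let $H$ and $E$ be definite. Generalized subsumption of $E$ by $H$ is decidable in exponential time. So is the correctness of $H$, if its head is shallow.*

*Proof.* A ground fact can be replaced with clauses of forms (U) and (I), using one new predicate for each subterm. So Theorem 1 applies to $B\wedge H\wedge\overline E$, and $B\wedge H$ is always consistent. By [Buntine, 1988], generalized subsumption holds iff the head of $H$ matches the head of $E\sigma_E$ and the resulting body, taken as a goal, is refutable from $B\wedge F_E$. Theorem 1 applies again. ∎

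**Example 1.** Let $H=p(x)\leftarrow$, and let $B$ consist of
$$q(x)\leftarrow p(f(x,y)),\qquad r(y)\leftarrow p(f(x,y)),\qquad e(x)\leftarrow q(x),r(x).$$
The model $M(B\wedge p(f(s,s')))$ contains an $e$-atom iff $s=s'$. Thus a flat program can test one equality between subterms of the chosen instance of $H$.

## 3. Undecidability of Inverse Entailment

We want to perform unboundedly many tests like that of Example 1 with finitely many predicates. Derived atoms are never withdrawn, so a later test might succeed because of an atom left by an earlier one. We prevent this by running the tests in sequence on terms of increasing size.

We use Prolog's list notation for one binary function symbol, and write $\_$ for a variable which occurs only once.

**Definition.** A *list clause* has one of the forms
$$p(z)\leftarrow q([s_1,\dots,s_k\mid z]),R\qquad\text{or}\qquad p(x)\leftarrow q([s_1,\dots,s_k,x\mid z]),R .$$
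Each $s_j$ is a constant or a variable, and no variable occurs twice in the list. $R$ consists of atoms $r(s_j)$, at most one for each variable $s_j$.

**Lemma 2.** *A program $P$ of list clauses can be rewritten as a DS-program, and as a UD-program, with new predicates. The rewriting preserves $M(P\wedge A)$ on the old predicates for every ground atom $A$ with an old predicate.*

*Proof.* For each constant $a$ add a fact $\mathit{is}_a(a)$. For a list clause put $q_0=q$, take new predicates $q_1,\dots,q_k$, and write
$$q_j(z)\leftarrow q_{j-1}([y\mid z]),\ r(y).$$
Here $r$ is $\mathit{is}_a$ if $s_j=a$, and otherwise is the predicate testing $s_j$ in $R$. If there is no test, $r(y)$ is omitted. End with $p(z)\leftarrow q_k(z)$ or $p(x)\leftarrow q_k([x\mid z])$. This is a DS-program, and unfolding the new predicates gives back $P$.

To obtain a UD-program, replace each clause of form (S) with
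$$r'(f(\bar x))\leftarrow r(x_j),\qquad q'(x)\leftarrow q(x),r'(x),\qquad p(x_i)\leftarrow q'(f(\bar x)),$$
where $r'$ and $q'$ are new. ∎

**Theorem 2.** *For every recursively enumerable set $W$ of words there are a DS-program $B$, over constants and one binary function symbol, and a computable map $w\mapsto\hat w$ into ground terms, with the following properties. Put $H=p(x)\leftarrow$ and $E_w=e(\hat w)\leftarrow$.*

1. *$B\not\models E_w$, and $H$ is correct for every $E_w$. Moreover $B\wedge H\wedge\overline{E_w}$ has an SLD-refutation which uses $H$ twice and whose length does not depend on $w$.*
2. *$H$ is derivable from $E_w$ under $B$ iff $w\in W$.*

*The same holds with a UD-program.*

*Proof.* We use the standard reduction of Turing machines to the modified Post correspondence problem [Hopcroft and Ullman, 1979]. It gives nonempty words $u_1,v_1,\dots,u_m,v_m$, depending only on $W$, such that $w\in W$ iff
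$$u_{i_0}\cdots u_{i_{n-1}}=q_0w\#\,v_{i_0}\cdots v_{i_{n-1}}\tag{$*$}$$
for some sequence of indices. Here $q_0$ and $\#$ are fixed letters.

Take the letters, $\mathit{nil}$ and $0,\dots,m$ as distinct constants. For a term $s$ define $s\cdot\varepsilon=s$ and $s\cdot(ua)=[a\mid s\cdot u]$. Put $\hat w=\mathit{nil}\cdot(q_0w\#)$. The program is the following, with $i$ ranging over $1,\dots,m$:

$$\begin{array}{ll}
(1)&\mathit{act}(z)\leftarrow p(z),\\
(2)&l_i(x)\leftarrow \mathit{act}([i,\_,\_,\_,x\mid\_]),\qquad r_i(y)\leftarrow \mathit{act}([i,\_,\_,\_,\_,y\mid\_]),\\
(3)&l(z)\leftarrow l_i(z\cdot u_i),\qquad r(z)\leftarrow r_i(z\cdot v_i),\\
(4)&\mathit{act}(z)\leftarrow \mathit{act}([i,x,y\mid z]),\,l(x),\,r(y),\\
(5)&d(x)\leftarrow \mathit{act}([0,x\mid\_]),\qquad \mathit{fin}(z)\leftarrow \mathit{act}([0,\_,y\mid z]),\,d(y),\\
(6)&\mathit{ini}(y)\leftarrow p([\_,\mathit{nil},y\mid\_]),\\
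(7)&e(z)\leftarrow \mathit{ini}(z),\mathit{fin}(z),\\
(8)&b_0(z)\leftarrow p([0\mid z]),\qquad b_1(z)\leftarrow p([1\mid z]),\qquad e(z)\leftarrow b_0(z),b_1(z).
\end{array}$$

Every clause is a list clause or has form (I). We obtain $B$ by applying Lemma 2 to the list clauses, and we may argue with (1)–(8). Their least model is empty, so $B\not\models E_w$. The clauses (8) give the refutation in statement 1.

*Suppose $(*)$ holds.* Put $x_0=\mathit{nil}$, $y_0=\hat w$, and
$$x_{k+1}=x_k\cdot u_{i_k},\qquad y_{k+1}=y_k\cdot v_{i_k}\qquad(k<n).\tag{$**$}$$
Then $x_n=y_n$. Define
$$z_n=[0,x_n,y_n\mid\hat w],\qquad z_k=[i_k,x_k,y_k\mid z_{k+1}]\quad(k<n),$$
and assume $p(z_0)$. Clause (1) gives $\mathit{act}(z_0)$. From $\mathit{act}(z_k)$ with $k<n$, clauses (2) and (3) give $l(x_k)$ and $r(y_k)$, and then (4) gives $\mathit{act}(z_{k+1})$. Finally (5)–(7) give $e(\hat w)$. So $H$ is derivable by Lemma 1.

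*Suppose $H$ is derivable.* Then $e(\hat w)\in M=M(B\wedge p(t))$ for some $t$. The only $p$-atom of $M$ is $p(t)$, and $t$ cannot begin with both $0$ and $1$. So the last clause of (8) does not apply, and $\mathit{ini}(\hat w),\mathit{fin}(\hat w)\in M$.

By (1) and (4), the terms satisfying $\mathit{act}$ form a chain $z_0=t,z_1,\dots,z_n$, where $z_k=[i_k,x_k,y_k\mid z_{k+1}]$ and $1\le i_k\le m$ for $k<n$. Only $z_n$ can begin with $0$. Hence $\mathit{fin}(\hat w)$ implies $z_n=[0,x_n,y_n\mid\hat w]$ and $d(y_n)\in M$. Since $d$ holds only of $x_n$, we get $x_n=y_n$. From $\mathit{ini}(\hat w)$ we get $x_0=\mathit{nil}$ and $y_0=\hat w$.

We prove $(**)$ by induction on $k$. Consider the stage of the bottom-up construction of $M$ at which $\mathit{act}(z_{k+1})$ first appears. The atom $l(x_k)$ was derived before it, when the only $\mathit{act}$-atoms were among $\mathit{act}(z_0),\dots,\mathit{act}(z_k)$. The fifth element of $z_h$ is $x_{h+1}$, so (2) and (3) show that
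$$x_{h+1}=x_k\cdot u_{i_h}\quad\text{for some }h\le k.$$
If $h<k$, the induction hypothesis gives $x_{h+1}=x_h\cdot u_{i_h}$, and so $x_h=x_k$. But the same hypothesis shows that $x_0,\dots,x_k$ strictly increase in size. Hence $h=k$. The argument for $y_{k+1}$ is identical.

Now $x_n=y_n$ is the equation $(*)$, so $w\in W$. ∎

**Corollary 2.** *There is a DS-program for which the following hold.*

1. *All sets $\mathrm{Bot}(E_w,B)$ have the same finitely many negative literals.*
2. *Membership in $\mathrm{Bot}(E_w,B)$ is decidable in polynomial time.*
3. *No computable function of $w$ bounds the least depth of a $p$-atom in $\mathrm{Bot}(E_w,B)$, when there is one.*

*Proof.* Take $W$ nonrecursive. The model $M(B)$ consists of the facts $\mathit{is}_a(a)$. Every other atom of $M(B\wedge A)$ is about a subterm of $A$, so this model is computable in polynomial time. Statements 1 and 2 follow from Lemma 1. A computable bound would then decide $W$. ∎

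So an implementation which cuts off the bottom set at a computed depth must lose derivable hypotheses, even when forward chaining always terminates.

## 4. Decidable Classes of Programs

In this section $H$ and $E$ are arbitrary clauses with unary predicates. They need not be definite or shallow.

### 4.1. Programs which build terms

**Theorem 3.** *Derivability under U-programs is EXPTIME-complete.*

*Proof.* Let $\Sigma$ be the set of subterms of $E\sigma_E$ and of the ground facts of $B$. The *type* of a ground term $t$ consists of the set $\{q\mid q(t)\in M(B\wedge F_E)\}$, together with $t$ itself if $t\in\Sigma$. The type of $f(t_1,\dots,t_n)$ is computable from $f$ and the types of the $t_i$. There are at most exponentially many types, so those which occur can be listed in exponential time.

Whether a U-program derives $q(s)$ depends only on atoms about subterms of $s$. Since $M(B\wedge F_E)$ avoids $G_E$, a head atom can satisfy condition 2 of Lemma 1 only if its argument is in $\Sigma$. In that case the condition is checked by forward chaining on $\Sigma$. Both conditions thus depend only on the types of the terms $x\theta$, and we try all assignments of occurring types to the variables of $H$.

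For hardness, nonemptiness of the intersection of a list of tree automata is EXPTIME-hard [Seidl, 1994]. Write the automata as a U-program with accepting predicates $q_1,\dots,q_k$. Take $E=e(c)\leftarrow$ and $H=e(c)\leftarrow q_1(x),\dots,q_k(x)$, with $e$ new. ∎

### 4.2. Programs which take terms apart

We first remove $H$ and $E$ from the problem.

**Definition.** A *marking problem* consists of a program $P$, a predicate $p_0$, and a nonempty set of *target* predicates. The clauses of $P$ have form (I), form (D), or the form $q(c)\leftarrow r(c)$ with $c$ a constant. A *solution* is a ground term $t$ such that every target holds of some term in $M(P\wedge p_0(t))$.

**Lemma 3.** *Derivability under D-programs reduces in polynomial time to the solvability of a marking problem.*

*Proof.* Let $F$ consist of $F_E$ and the ground facts of $B$, and let $B'$ be the rest of $B$. Let $s_1,\dots,s_N$ list the distinct subterms of $H$, $F$ and $G_E$, together with one constant. Let $A_1,\dots,A_a$ be the head atoms of $H$. With a new $N$-ary symbol $h$ and new predicates, $P$ has the following clauses. All predicates named $g$ are targets.

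1. For each $j$, the clause $m_j(x_j)\leftarrow p_0(h(x_1,\dots,x_N))$.
2. If $s_j$ is a constant $c$, the clause $g_j(c)\leftarrow m_j(c)$. If $s_j=f(s_{j_1},\dots,s_{j_n})$ with $n\ge1$, then for each $k\le n$ the clauses
$$m_{jk}(x_k)\leftarrow m_j(f(x_1,\dots,x_n)),\qquad g_{jk}(x)\leftarrow m_{jk}(x),m_{j_k}(x).$$
3. For $0\le i\le a$, a copy of $B'$ in which each predicate $q$ is renamed $q^i$. We add $q^i(x)\leftarrow m_j(x)$ whenever $q(s_j)\in F$, or $i\ge1$ and $q(s_j)=A_i$.
4. For the $k$-th body atom $q(s_j)$ of $H$, the clause $g'_k(x)\leftarrow q^0(x),m_j(x)$.
5. For $1\le i\le a$, a target $g''_i$, with a clause $g''_i(x)\leftarrow q^i(x),m_j(x)$ for each $q(s_j)\in G_E$.

A solution must have the form $h(t_1,\dots,t_N)$, and then $m_j$ holds exactly of $t_j$. The targets in item 2 are reached iff there is a ground $\theta$ with $t_j=s_j\theta$ for all $j$. In that case copy $0$ computes $M(B\wedge F_E)$, and copy $i\geq1$ computes $M(B\wedge F_E\wedge A_i\theta)$. Items 4 and 5 then express the two conditions of Lemma 1. Occurrences of $h$ in $\theta$ are harmless, as noted in Section 2.1. ∎

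Next we turn a marking problem into a game with tokens. Let $Q$ be its set of predicates and $n=|Q|$. For $X\subseteq Q$ and a function symbol or constant $f$, let $\mathrm{cl}_f(X)$ be the closure of $X$ under the clauses of form (I) and, if $f$ is a constant, the clauses $q(f)\leftarrow r(f)$. Put
$$\mathrm{out}_{f,i}(X)=\{q\mid P\text{ contains }q(x_i)\leftarrow r(f(\bar x))\text{ for some }r\in\mathrm{cl}_f(X)\}.$$
Both operations are monotone in $X$.

**Definition.** A *position* consists of a finite multiset of subsets of $Q$, called *tokens*, and a set $Y\subseteq Q$. It is *winning* if $Y$ contains all targets. The initial position has the single token $\{p_0\}$ and $Y=\emptyset$.

For $Z\subseteq Q$, a *$Z$-move* chooses a symbol $f$ and removes some tokens, possibly none. Let $X$ be the union of $Z$ and the removed tokens. The move adds a token $\mathrm{out}_{f,i}(X)$ for each argument place $i$ of $f$, and adds $\mathrm{cl}_f(X)$ to $Y$.

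**Lemma 4.** *A marking problem is solvable iff $\emptyset$-moves lead from the initial position to a winning one.*

*Proof.* Let $t$ be a solution and $M=M(P\wedge p_0(t))$. All atoms of $M$ are about subterms of $t$. Treat the distinct subterms in an order in which each precedes its proper subterms, and address the initial token to $t$. At $s=f(s_1,\dots,s_k)$, choose $f$, remove all tokens addressed to $s$, and address the $i$-th new token to $s_i$. Every subterm having $s$ as an argument was treated earlier. So by induction $\mathrm{cl}_f(X)=\{q\mid q(s)\in M\}$, and the last position is winning.

Conversely, take a winning play. Some move removes the initial token, since otherwise $Y$ stays empty. Assign terms to moves from the last to the first. A move with symbol $f$ receives $f(t_1,\dots,t_k)$, where $t_i$ is the term of the move which removes its $i$-th new token, or a fixed constant if there is no such move. Let $t$ be the term of the move which removes the initial token. By induction along the play, every predicate in the set $\mathrm{cl}_f(X)$ of a move holds of that move's term in $M(P\wedge p_0(t))$. So $t$ is a solution. ∎

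The game is a Petri net with exponentially many places, so Rackoff's bound would give only doubly exponential space. We save one exponential by using induction on predicates instead of places. The point is that many copies of a token make all its predicates freely available.

**Lemma 5.** *Put $\ell_0=1$ and $\ell_d=2^n\ell_{d-1}^{\,2^n}+\ell_{d-1}$. Let $|Q\setminus Z|\le d$. If $Z$-moves lead from some position to a winning one, then at most $\ell_d$ such moves do.*

*Proof.* A play of $Z$-moves never needs to remove a token contained in $Z$, and we assume that it does not. If $d=0$ then $Z=Q$, and one move wins.

Let $d>0$, and take a shortest winning play. No two of its positions agree both in $Y$ and in the multiplicities of all tokens $S\not\subseteq Z$. Otherwise the moves between them could be deleted. Call a position *small* if all these multiplicities are less than $\ell_{d-1}$. At most $2^n\ell_{d-1}^{\,2^n}$ positions of the play are small, and if all are small we are done.

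Otherwise the first position which is not small is reached within that many moves. It has at least $\ell_{d-1}$ copies of some token $S\not\subseteq Z$. By monotonicity the rest of the play also wins when it is played with $(Z\cup S)$-moves. By induction, at most $\ell_{d-1}$ such moves win from this position, and we may assume that none removes a copy of $S$. Each of them can be imitated by a $Z$-move which removes one copy of $S$ in addition. The resulting play has length at most $\ell_d$. ∎

**Theorem 4.** *Derivability under D-programs is EXPSPACE-complete. It is EXPSPACE-hard already for $H=p(x)\leftarrow$, $E=e(c)\leftarrow$ and programs without facts. For these instances correctness is decidable in polynomial time.*

*Proof.* We have $\log_2\ell_d\le n+1+2^n\log_2\ell_{d-1}$, and so $\log_2\ell_n\le2^{O(n^2)}$. By Lemmas 3–5 it suffices to guess a play of at most $\ell_n$ moves, one move at a time. A position is stored as $Y$ and $2^n$ counters, each with exponentially many bits. Savitch's theorem gives the upper bound.

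For hardness we use coverability in Petri nets, which is EXPSPACE-hard [Lipton, 1976; Esparza, 1998]. In the usual normal form all arcs have weight one, every transition has an input place, and the initial marking is one token on a place $p$. The question is whether another place $e$ can be marked.

Take the places as predicates. For a transition $\tau$ with input places $a_1,\dots,a_j$ and output places $b_1,\dots,b_k$, take a $k$-ary symbol $\tau$ and the clauses
$$\mathit{en}_\tau(x)\leftarrow a_1(x),\dots,a_j(x),\qquad b_i(x_i)\leftarrow \mathit{en}_\tau(\tau(x_1,\dots,x_k))\quad(1\le i\le k).$$
Let $c$ be a new constant.

Suppose a firing sequence ends with a token on $e$. Assign terms to its firings backwards as in Lemma 4, using $c$ for tokens which are never consumed. If $t$ is the term of the first firing, then $e(c)\in M(B\wedge p(t))$.

Conversely, let $e(c)\in M=M(B\wedge p(t))$. Treat the distinct subterms of $t$ in the order of Lemma 4. At $s=\tau(\dots)$, fire $\tau$ if $\mathit{en}_\tau(s)\in M$. For a place $a$, call $a(s)$ *pending* if $s$ is not yet treated and $a(s)$ either is $p(t)$ or follows by a clause of form (D) from an atom of $M$ about a treated term.

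We claim that each place $a$ always has at least as many tokens as there are pending $a$-atoms. This holds initially. When we fire $\tau$ at $s$, the atoms $a_1(s),\dots,a_j(s)$ are pending, so $\tau$ is enabled. They then cease to be pending, and at most one new atom becomes pending for each output place. This proves the claim. Just before $c$ is treated, $e(c)$ is pending, so $e$ is marked.

Finally, in $M(B\wedge H)$ every predicate holds either of all terms or of none. Correctness is therefore propositional Horn entailment after the arguments are erased. ∎

## 5. Comparing Inverse Entailment with Entailment

### 5.1. Unrestricted hypotheses

Corollary 1 decides correctness only for hypotheses with shallow heads. With a program which is not flat, this restriction can be removed for ground examples.

**Theorem 5.** *There is a definite program $B$ in a finite language $\mathcal L$ with the following properties.*

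1. *Satisfiability of $B\wedge T$ is decidable for all clausal theories $T$ of $\mathcal L$. Hence, for ground examples, the correctness of every hypothesis is decidable, and so is generalized subsumption between definite clauses.*
2. *Derivability of $p(x)\leftarrow$ from ground atomic examples is undecidable.*

*Proof.* Take a two-counter machine, with initial state $q_0$ and halting state $q_h$, for which halting from the counter values $(w,0)$ is undecidable [Minsky, 1967]. Write its instructions as rules $(q,\alpha,\beta)\to(q',\alpha',\beta')$ on terms over $0$ and $s$. These are the only function symbols of $\mathcal L$, and we identify ground terms with numbers. The program is

$$\begin{array}{l}
\mathit{lt}(0,s(y))\leftarrow,\qquad \mathit{lt}(s(x),s(y))\leftarrow \mathit{lt}(x,y),\qquad \mathit{lt}(x,y)\leftarrow \mathit{lt}(s(x),s(y)),\\
\mathit{all}\leftarrow \mathit{lt}(x,0),\qquad \mathit{all}\leftarrow p(x),p(y),\mathit{lt}(x,y),\\
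R(\bar x)\leftarrow \mathit{all}\quad\text{for every predicate }R,\\
A\leftarrow c_q(n,w,x,y)\quad\text{for every state }q\text{ and }A\in\{p(n),\mathit{lt}(w,n),\mathit{lt}(x,n),\mathit{lt}(y,n)\},\\
c_{q_0}(n,w,w,0)\leftarrow p(n),\mathit{lt}(w,n),\\
c_{q'}(n,w,\alpha',\beta')\leftarrow c_q(n,w,\alpha,\beta),\mathit{lt}(\alpha',n),\mathit{lt}(\beta',n)\quad\text{for every rule},\\
e(w)\leftarrow c_{q_h}(n,w,x,y).
\end{array}$$

$M(B)$ contains only $\mathit{lt}$-atoms. We have $e(w)\in M(B\wedge p(n))$ iff the machine halts from $(w,0)$ with both counters always less than $n$. Lemma 1 gives statement 2.

For statement 1, consider a Herbrand model of $B$. If it contains $\mathit{all}$, it contains every atom. Otherwise $\mathit{lt}$ is the usual order, and there are two cases:

- $p$ and all the $c_q$ are empty;
- $p=\{n\}$ for some $n$, and each $c_q$ is a subset of $\{n\}\times\{0,\dots,n-1\}^3$.

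Once $p$ and the $c_q$ are fixed, the existence of an $e$ satisfying $B\wedge T$ is a monadic second-order sentence about $(\mathbb N,0,s,<)$. Its truth is decidable [Büchi, 1962].

First test the full model and the case $p=\emptyset$. If neither gives a model of $B\wedge T$, then $B\wedge T$ together with all $\neg p(n)$ is unsatisfiable. By compactness $B\wedge T\models p(0)\vee\dots\vee p(N)$ for some $N$, which we find by enumerating proofs. Only finitely many choices of $p$ and the $c_q$ remain, and we test them all. ∎

### 5.2. Prefix classes

Let $\Pi$ be a set of quantifier prefixes closed under subsequences. Satisfiability of function-free sentences with prefix in $\Pi$ is decidable iff $\Pi\subseteq\exists^*\forall^*\cup\exists^*\forall\forall\exists^*$ [Börger *et al.*, 1997]. For inverse entailment the second class, which is Gödel's, loses one universal quantifier.

**Theorem 6.** *Let $B$ range over the clausal Skolem forms of function-free sentences with prefix in $\Pi$. Let $H$ and $E$ range over clauses whose function symbols, other than constants, occur in $B$. Derivability is decidable iff*
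$$\Pi\subseteq\exists^*\forall^*\ \cup\ \exists^*\forall\exists^* .$$
*For the prefix $\forall\forall\exists$ it is undecidable even for a fixed definite $B$ with unary predicates.*

*Proof.* A prefix outside the two classes contains $\forall\forall\exists$ or $\forall\exists\forall$ as a subsequence.

For $\forall\forall\exists$, take the DS-program of Theorem 2 with $W$ nonrecursive, and move the facts $\mathit{is}_a(a)$ into the body of the example. This leaves $B\wedge\overline E$ unchanged. The remaining program is the Skolem form of a sentence $\forall x\forall y\exists z\,\psi$, with $z$ standing for $[x\mid y]$.

For $\forall\exists\forall$, satisfiability is undecidable. Given such a sentence $\varphi$, replace its matrix $\psi$ with $\psi\vee e\vee\neg p$, where $e$ and $p$ are new propositional symbols, and let $B$ be the Skolem form. Then $B\not\models e$, and $p\leftarrow$ is derivable from $e\leftarrow$ iff $\varphi$ is unsatisfiable.

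For $\exists^*\forall^*$ the Herbrand universe is finite, so the bottom set is computable.

For $\exists^*\forall\exists^*$, the theory $T=B\wedge\overline E$ has one variable $x$, and all function symbols are constants or unary. The Herbrand universe is a finite union of trees, whose monadic second-order theory is decidable [Rabin, 1969]. For each atom $A(x)$ of $T$, ground atoms included, take a set variable $X_A$. Let $\mathrm{Mod}(\bar X)$ say that

- every clause of $T$ holds for all $x$ when $A(x)$ is read as $x\in X_A$, and
- $x\in X_A\leftrightarrow y\in X_{A'}$ whenever $A(x)$ and $A'(y)$ are the same ground atom.

The second condition is expressed by equations between arguments. The Herbrand models of $T$ are the interpretations which agree with such an $\bar X$ on the instances of the atoms of $T$ and are arbitrary elsewhere.

So $T\models R(\bar t)$ iff, for every $\bar X$ satisfying $\mathrm{Mod}$, there are $A$ and $x\in X_A$ with $A(x)=R(\bar t)$. The same holds for $\neg R(\bar t)$ with $x\notin X_A$. The bottom set is thus definable in monadic second-order logic, and derivability of $H$ is a sentence of that logic. ∎

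This boundary is the same as the one for satisfiability in logic *with* equality [Goldfarb, 1984; Börger *et al.*, 1997].

## 6. Concluding Remarks

Inverse entailment derives fewer hypotheses than are correct, but deciding which ones it derives can be much harder than deciding correctness. Under flat programs and for definite hypotheses with shallow heads, relative subsumption is an undecidable relation between two relations decidable in exponential time. Under D-programs, entailment may reuse a hypothesis freely, while a single instance has to be shared among its uses like the tokens of a Petri net.

Two questions remain. Theorem 5 concerns ground examples, and we do not know whether one finite theory can make correctness decidable for all examples while derivability stays undecidable. We also have not determined how few predicates the program of Theorem 2 needs.
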